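# MATCHING HIGH-ACCURACY BOUNDS FOR FAMILIES OF MONOTONE INCLUSIONS, WITH CONSTANTS INDEPENDENT OF THE NUMBER OF OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the resolvent and forward evaluations that a deterministic method needs to find an $\varepsilon$-approximate common zero of $M\ge2$ sums $A_m+B_m$ in a real Hilbert space. Here $A_m$ is maximal monotone, $B_m$ is monotone and $L_m$-Lipschitz, $L_1\ge\dots\ge L_M$, and a common zero lies within distance $D$ of the starting point. A nested shrinking projection algorithm needs $O(L_1L_2D^2/\varepsilon^2)+(L_1/L_2)\exp(O(M^2\log M))$ evaluations, with absolute implied constants. Thus $M$ does not enter the leading term. In infinite dimensions, one example shows that this term is optimal up to an absolute factor. A second shows that, for equal Lipschitz constants and large $M$, every bound with such a leading term needs an additive term $\exp(\Omega(M^{1/4}))$.

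**Keywords.** Common zero; Lower bound; Oracle complexity; Shrinking projection method; Tseng's algorithm.

## 1. Introduction

Let $H$ be a real Hilbert space. For $m=1,\dots,M$, let $A_m:H\rightrightarrows H$ be maximal monotone and let $B_m:H\to H$ be monotone and $L_m$-Lipschitz, where $L_1\ge\dots\ge L_M>0$. We consider the problem

$$\text{find } x\in\Lambda:=\bigcap_{m=1}^M(A_m+B_m)^{-1}(0), \tag{1.1}$$

starting from a point $u$ with $\operatorname{dist}(u,\Lambda)\le D$. It covers convex feasibility problems, systems of monotone variational inequalities, and common fixed points of nonexpansive mappings.

We call $x$ an *$\varepsilon$-solution* if, for every $m$, there is a point $z_m$ with

$$\|z_m-x\|\le\varepsilon/L_m,\qquad \operatorname{dist}(0,(A_m+B_m)z_m)\le\varepsilon .$$

If $A_m=0$, this implies $\|B_mx\|\le2\varepsilon$. An *evaluation* is the computation of one value $B_mx$ or $(I+\gamma A_m)^{-1}x$. No other operation is counted. We write $\mathcal N(\varepsilon)$ for the least number of evaluations with which a deterministic method finds an $\varepsilon$-solution of every problem with the given $M$, $L_m$ and $D$.

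Three related situations have been studied closely.

(i) For $M=1$, anchored methods need $O(L_1D/\varepsilon)$ evaluations [5, 10]. See [14] for a lower bound of the same order.

(ii) For a zero of the average of $M$ Lipschitz mappings, randomized variance reduction needs $\tilde O(M+\sqrt M LD/\varepsilon)$ evaluations [4]; see also [20]. This controls the residual of the average only.

(iii) The maximum of $M$ Lipschitz convex functions can be minimized with $\tilde O(M\varepsilon^{-2/3}+\varepsilon^{-2})$ randomized queries [1, 6]. These methods rely on convexity, whereas the residual of a monotone mapping need not be convex.

For (1.1) itself, Liu [11] combined inertia, Tseng's step [18] and the shrinking projection method of Takahashi, Takeuchi and Kubota [17], and proved strong convergence. Each iteration computes

$$z_{n,m}=(I+\gamma_{n,m}A_m)^{-1}(y_n-\gamma_{n,m}B_my_n),\qquad m=1,\dots,M,$$

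and adds one averaged half-space. Take bounded inertia, $x_0=x_1=u$, $L_m=L$ and steps of order $1/L$. Summing inequalities (2.10) and (2.12) of [11] then gives $\sum_{n,m}\|y_n-z_{n,m}\|^2=O(MD^2)$. This leads to a bound of order $M^2L^2D^2/\varepsilon^2$ evaluations. Using the most violated half-space instead saves one factor $M$. The other factor is the cost of searching for a violated inclusion. It is natural to ask whether this factor, or the exponent of $\varepsilon$, can be reduced.

In this paper, we show that the exponent cannot be reduced, while $M$ can be removed from the leading term altogether. For infinite-dimensional $H$ and every $M\ge2$, Theorems 2.1 and 3.1 give

$$\frac1{100}\le\liminf_{\varepsilon\to0}\frac{\varepsilon^2\mathcal N(\varepsilon)}{L_1L_2D^2}\le\limsup_{\varepsilon\to0}\frac{\varepsilon^2\mathcal N(\varepsilon)}{L_1L_2D^2}\le2\cdot10^6. \tag{1.2}$$

The upper bound is the main result. We know of no earlier bound for (1.1), deterministic or randomized, whose leading term is free of $M$. Our bound has a very large additive term, so the algorithm marks a limit of improvement and is not meant for practical use. Theorem 3.2 shows that an additive term exponential in a power of $M$ is unavoidable. We do not determine the best power.

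Several ingredients are borrowed. The algorithm uses shrinking projections [17], a relative error test [16], Shor's space dilation [15], and query points between an iterate and an average, as in Nesterov's method [13]. It reweights constraints as Clarkson does [7], by the regret matching rule of [2, 9]. The examples use resisting oracles [12], chains whose links belong to different components [6, 19], and Fenwick's indexing [8]. The new device is a nesting of scales in which later steps cannot alter the scores used for reweighting.

We need two known lemmas, whose short proofs are included.

**Lemma 1.1** ([5, 10]). *Let $A$ be maximal monotone, let $B$ be monotone and $L$-Lipschitz, and let $0\in(A+B)z^*$. From any $z_0$, one can compute with $3n$ evaluations a point $z_n$ and a vector $r_n\in(A+B)z_n$ such that $\|r_n\|\le2L\|z_0-z^*\|/n$.*

*Proof.* Put $\eta=1/L$, $r_0=0$, and

$$h_k=\frac{z_0+kz_k}{k+1},\qquad p_k=h_k-\frac{k\eta}{k+1}r_k,\qquad z_{k+1}=(I+\eta A)^{-1}(h_k-\eta Bp_k).$$

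Let $s_k=(h_k-z_{k+1})/\eta$ and $r_{k+1}=s_k-Bp_k+Bz_{k+1}$. Monotonicity and the Lipschitz condition give

$$k(k+1)\langle r_{k+1}-r_k,z_{k+1}-z_k\rangle\ge0,\qquad (k+1)^2\|r_{k+1}-s_k\|^2\le\|(k+1)s_k-kr_k\|^2 .$$

Combining the first inequality with $\eta/2$ times the second shows that $\frac{\eta k^2}2\|r_k\|^2+k\langle r_k,z_k-z_0\rangle$ is nonincreasing. Hence $\frac{\eta n}2\|r_n\|^2\le\langle r_n,z_0-z_n\rangle\le\langle r_n,z_0-z^*\rangle$. □

**Lemma 1.2** (cf. [3]). *Let $(z_i,v_i)$ be finitely many points in the graph of a monotone mapping, and let $\bar z=\sum\alpha_iz_i$ be a convex combination. Then $\sum\alpha_i\langle v_i,z_i-\bar z\rangle\ge0$.*

*Proof.* The sum equals $\frac12\sum_{i,j}\alpha_i\alpha_j\langle v_i-v_j,z_i-z_j\rangle$. □

## 2. Main Results

Put $\gamma=1/(2L_2)$ and $G_m=\gamma(A_m+B_m)$. A *test of $m$ at $y$* returns a pair $(z,v)$ with

$$v\in G_mz,\qquad\|v-(y-z)\|\le\tfrac12\|y-z\|. \tag{2.1}$$

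Its *size* is $e=\langle v,y-z\rangle^{1/2}$. From (2.1),

$$\|v\|\le\sqrt2\,e,\qquad\|y-z\|\le\sqrt2\,e. \tag{2.2}$$

The algorithm keeps one set $C$, initially $H$. After each test, $C$ is intersected with $\{w:\langle v,z-w\rangle\ge0\}$. Thus $\Lambda\subset C$, and every past test satisfies

$$\langle v,y-w\rangle\ge e^2\qquad\text{for all }w\in C. \tag{2.3}$$

Let $K=10^4M^2$. For $0\le k\le K$, set

$$J_k=K^{10(K-k)},\qquad T_k=1000K^2J_k,\qquad R_k=100K\sqrt{J_k},\qquad\rho_k=1+k/K.$$

The algorithm is recursive. A call at level $k$ inherits three objects from the calls enclosing it: a Hilbert norm $\|\cdot\|_k\ge\|\cdot\|$, a vector $Y_k$, and scores $\pi^j_m$ for $j<k$. We start with $\|\cdot\|_0=\|\cdot\|$ and $Y_0=0$. The distance and the projection in $\|\cdot\|_k$ are denoted by $\operatorname{dist}_k$ and $P^k_C$. At level $k$, we define $v^\sharp$ by $\langle v^\sharp,\cdot\rangle_k=\langle v,\cdot\rangle$, so that $\|v^\sharp\|_k\le\|v\|$. Finally, put

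$$\Phi_k(x)=\frac{Y_k+100Kx}{100K+k},\qquad\Psi_k(x)=2\Phi_k(x)-x=\frac{2Y_k+(100K-k)x}{100K+k}.$$

---

**Algorithm 2.1** Nested shrinking projection algorithm

**Input:** $u\in H$. **Output:** a point $a$.

Set $x\leftarrow u$, and repeat: run CALL$(0,x)$, then set $x\leftarrow P_Cx$.

**CALL$(k,c)$:**

1. If $k=K$, output $a=Y_K/K$ and stop the whole algorithm.

2. Let $p$ be the probability vector with $p_m$ proportional to $\big(\sum_{j<k}(\pi^j_m-57)\big)_+$. If all these numbers vanish, take $p$ uniform. Choose integers $n^k_m\ge\max\{1,Mp_m\}$ with sum $2M$. Choose a $2M$-periodic sequence $m(t)$ that takes each value $m$ exactly $n^k_m$ times per period.

3. *(Sweep.)* Set $x_1=c$. For $t=1,\dots,J_k$, test $m(t)$ at $y_t=\Phi_k(x_t)$, obtaining $(z_t,v_t)$ of size $e_t$, and set $x_{t+1}=x_t-\frac12v_t^\sharp$.

4. Let $\bar x^k$ be the mean of $x_1,\dots,x_{J_k}$. Let $S_i$ be the mean of $v_t$ over $t\equiv i\pmod{2M}$. Writing $\operatorname{av}^k_m$ for the mean over $\{t\le J_k:m(t)=m\}$, set
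$$f^k_m(w)=\operatorname{av}^k_m\langle v_t,y_t-w\rangle,\qquad Y_{k+1}=Y_k+\Phi_k(\bar x^k),$$
$$\|w\|_{k+1}^2=\|w\|_k^2+4R_{k+1}^2\sum_{i=1}^{2M}\langle S_i,w\rangle^2,\qquad x\leftarrow P^k_Cx_{J_k+1}.$$

5. Let $n$ count all tests since this call began, including those of its subcalls. **While** $\operatorname{dist}_k(c,C)^2<\rho_kn$ **do**:
   - set $\pi^k_m=f^k_m(\Psi_{k+1}(x))$ for all $m$;
   - run CALL$(k+1,x)$;
   - set $x\leftarrow P^{k+1}_Cx$.

6. Return.

---

Throughout this section, we assume the following.

(a) $M\ge2$, $\Lambda\ne\emptyset$ and $\operatorname{dist}(u,\Lambda)\le D$.

(b) Each $A_m$ is maximal monotone, and each $B_m:H\to H$ is monotone and $L_m$-Lipschitz, with $L_1\ge\dots\ge L_M>0$.

**Remark 2.1.** A call returns only after progress has paid for its tests. Until then, its sweep has a bounded weighted mean score. The enlarged norm prevents the much shorter inner calls from changing the underlying values appreciably. Reweighting over $K$ levels therefore controls the mean score of every single index.

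**Lemma 2.1.** *A test can be performed with at most $30L_1/L_2$ evaluations.*

*Proof.* For $m\ge2$, Tseng's step $z=(I+\gamma A_m)^{-1}(y-\gamma B_my)$, $v=y-z+\gamma(B_mz-B_my)$ satisfies (2.1).

For $m=1$, apply Lemma 1.1 to $\gamma A_1$ and $\gamma B_1+I-y$, with $z_0=y$ and $n=\lceil6(1+\gamma L_1)\rceil\le10L_1/L_2$. Their sum is maximal monotone and $1$-strongly monotone, so it has a zero $z^*$. We obtain $v\in G_1z$ such that $r=v+z-y$ satisfies

$$3\|r\|\le\|y-z^*\|\le\|y-z\|+\|z-z^*\|\le\|y-z\|+\|r\|.$$

This is (2.1). □

**Lemma 2.2.** *Suppose that a sweep at level $k$ satisfies $\sum e_t^2\le12J_k$. Fix $m$, and put $d^k=\operatorname{av}^k_my_t-\Phi_k(\bar x^k)$. Then $\|d^k\|_k\le5M$, and*

$$\|d^k+q\|_k^2\le26M^2+\|q\|_{k+1}^2\qquad\text{for all }q\in H.$$

*Proof.* For $1\le i<2M$, the means of $x_t$ over the residue classes $i$ and $i+1$ differ by $\frac12S_i^\sharp$. Both $\operatorname{av}^k_mx_t$ and $\bar x^k$ are convex combinations of the class means. Hence $d^k=\sum b_iS_i^\sharp$ with $|b_i|\le\frac12$. By (2.2), $\sum\|S_i\|\le2M\sqrt{24}$, which gives the first claim. The second follows from

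$$2\langle d^k,q\rangle_k\le\sum_i|\langle S_i,q\rangle|\le\frac M2+\sum_i\langle S_i,q\rangle^2. \qquad\square$$

The map $\Psi_k$ has linear part $\theta_kI$, where $\theta_k=(100K-k)/(100K+k)\in(0,1]$ decreases with $k$. Also $\Phi_{k+1}(\bar x^k)=\Phi_k(\bar x^k)$. Therefore

$$\Psi_{k+1}(x)=\Psi_k(\xi),\qquad\text{where }\xi=\bar x^k+\frac{\theta_{k+1}}{\theta_k}(x-\bar x^k)\in[\bar x^k,x]. \tag{2.4}$$

Consider a call at level $k$. Let $c_k$ be its argument, and let $c_0,\dots,c_{k-1}$ be the arguments of the enclosing calls. We say that the call is *admissible* if the current data of each enclosing level $j<k$ satisfy

$$\sum_te_t^2\le12J_j,\qquad\|\bar x^j-c_j\|_j\le R_j,\qquad\|c_{j+1}-c_j\|_j\le R_j, \tag{2.5}$$

$$\pi^j_m\ge-3\ \text{ for all }m,\qquad\sum_mn^j_m\pi^j_m\le54M. \tag{2.6}$$

Every call at level $0$ is admissible.

**Lemma 2.3.** *In an admissible call at level $k$, the following statements hold for every $m$.*

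(i) *If $\|x-c_k\|_k\le R_k$, then every test of $m$ at $y=\Phi_k(x)$ satisfies $\langle v,x-y\rangle\ge-1-e^2/4$.*

(ii) *If $k=K$, then every test of $m$ at $a=Y_K/K$ has size at most $76$.*

*Proof.* For $k=0$ we have $y=x$, so let $k\ge1$ and $\|x-c_k\|_k\le R_k$.

*Step 1. The scores.* Let $p^j$ be the probability vector at level $j<k$. The numbers $n^j_m-Mp^j_m$ are nonnegative and sum to $M$. Thus (2.6) gives $\sum_mp^j_m\pi^j_m\le57$. The numbers $\pi^j_m+3$ are nonnegative and sum to at most $60M$, so $\sum_m(\pi^j_m-57)^2\le7200M^2$.

Apply $(r+s)_+^2\le r_+^2+2r_+s+s^2$ level by level. By the choice of $p^j$, the cross terms have a nonpositive sum. Hence

$$\sum_m\Big(\sum_{j<k}(\pi^j_m-57)\Big)_+^2\le7200M^2k\le K^2 .$$

In particular, $\sum_{j<k}\pi^j_m\le58K$ for every $m$.

*Step 2. Stability of the scores.* Fix $m$, and put

$$F=\sum_{j<k}f^j_m,\qquad E=\sum_{j<k}\operatorname{av}^j_me_t^2,\qquad S=\sum_{j<k}\operatorname{av}^j_mv_t,\qquad Z=\sum_{j<k}\operatorname{av}^j_mz_t .$$

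The vector $\operatorname{av}^j_mv_t$ is an average of vectors $S_i$ of level $j$. Thus, for $l>j$, a displacement of $\|\cdot\|_l$-norm at most $R_l$ changes $f^j_m$ by at most $R_l/(2R_{j+1})$.

By (2.4) and (2.5), $\|\Psi_{l+1}(c_{l+1})-\Psi_l(c_l)\|_l\le R_l$ for $l<k$. Also $\|\Psi_k(x)-\Psi_k(c_k)\|_k\le R_k$. Since $\sum_{l>j}R_l\le2R_{j+1}$, we obtain $f^j_m(\Psi_k(x))\le\pi^j_m+1$.

The point $c_k$ belonged to $C$ when the call began, so $F(c_k)\ge E$ by (2.3). Consequently,

$$F(\Psi_k(x))\le59K,\qquad F(x)\ge E-K. \tag{2.7}$$

*Step 3. The averages.* Applying Lemma 2.2 at levels $0,\dots,k-1$ in turn gives $\|\sum_{j<k}d^j\|^2\le26M^2k\le K^2$. With (2.2), this yields

$$\|S\|\le\sqrt{2kE},\qquad\|Z-Y_k\|\le\sqrt{2kE}+K .$$

By Lemma 1.2,

$$kF(Y_k/k)\ge kE+\langle S,Z-Y_k\rangle\ge-2kE-K^2/2 .$$

Since $F$ is affine, (2.7) gives

$$2kF(Y_k/k)+(100K-k)F(x)=(100K+k)F(\Psi_k(x))\le5959K^2. \tag{2.8}$$

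Using $E\le F(x)+K$, we obtain $(96K-k)F(x)\le5964K^2$. Thus $F(x)\le63K$ and $E\le64K$. As $\Phi_k(x)$ is the midpoint of $x$ and $\Psi_k(x)$, we conclude that

$$F(\Phi_k(x))\le61K,\qquad\|S\|\le12K,\qquad\|Z-Y_k\|\le13K .$$

*Step 4. A new test.* Let $(z,v)$ be a test of $m$ at any point $y$. Averaging the monotonicity inequalities between $(z,v)$ and the tests of $m$ in the enclosing sweeps gives

$$\langle v,kz-Z\rangle+F(z)-E\ge0 .$$

Since $F(z)=F(y)+\langle S,y-z\rangle$, it follows from (2.2) that

$$\langle v,ky-Y_k\rangle\ge ke^2-F(y)-36Ke. \tag{2.9}$$

If $y=\Phi_k(x)$, then $ky-Y_k=100K(x-y)$. Hence $\langle v,x-y\rangle\ge-0.61-0.36e\ge-1-e^2/4$, which proves (i).

If $k=K$, take $x=c_K$ in (2.8). Since $F(c_K)\ge0$, we get $F(a)\le2980K$. Now (2.9) with $y=a$ gives $e^2\le2980+36e$, so $e\le76$. □

**Lemma 2.4.** *An admissible call at level $k$ returns, or stops the algorithm, within $T_k$ tests. All its subcalls are admissible.*

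*Proof.* We use downward induction on $k$. The case $k=K$ is trivial, so let $k<K$. Write $J=J_k$, $c'=x_{J+1}$ and $|\cdot|=\|\cdot\|_k$. If the loop is never entered, there is nothing to prove. Otherwise, after the sweep, there is $w_0\in C$ with $|w_0-c|^2<2J$.

*Step 1. The sweep.* Put $g_t=\langle v_t,x_t-y_t\rangle$. For every $w\in H$,

$$|x_{t+1}-w|^2\le|x_t-w|^2-\langle v_t,x_t-w\rangle+e_t^2/2. \tag{2.10}$$

As long as $|x_t-w_0|^2\le3J$, we have $|x_t-c|\le4\sqrt J\le R_k$. Then (2.3) and Lemma 2.3(i) give

$$|x_{t+1}-w_0|^2\le|x_t-w_0|^2-g_t-e_t^2/2\le|x_t-w_0|^2+1-e_t^2/4 .$$

By induction on $t$, this holds throughout the sweep. Therefore

$$|x_t-c|\le4\sqrt J\quad(t\le J+1),\qquad\sum e_t^2\le12J,\qquad-4J\le\sum g_t\le2J. \tag{2.11}$$

The function $\psi(w)=|c-w|^2-|c'-w|^2$ is affine and $8\sqrt J$-Lipschitz for $|\cdot|$. Summing (2.10) gives

$$\sum\langle v_t,x_t-w\rangle\le\psi(w)+6J\qquad\text{for all }w\in H. \tag{2.12}$$

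*Step 2. The cost of changing the norm.* Consider a moment at which the loop condition holds and $n\le T_k$. Choose $w\in C$ with $|w-c|^2<\rho_kn\le2T_k$. Let $x^0$ be the projection computed in line 4. Since $|x^0-w_0|\le|c'-w_0|$, we have $|x^0-c|\le4\sqrt J$.

For $w'\in\{x^0,w\}$, all the numbers $\langle v_t,y_t-w'\rangle$ are nonnegative. By (2.11) and (2.12), their sum is at most $2T_k+10J$. Their mean over any residue class therefore lies in $[0,5000MK^2]$. Hence $|\langle S_i,x^0-w\rangle|\le5000MK^2$, and

$$\|x^0-w\|_{k+1}^2\le|x^0-w|^2+2\cdot10^{12}M^3K^6J_{k+1}\le|c'-w|^2+J .$$

*Step 3. The loop.* A completed subcall with $n'$ tests, followed by its projection, decreases $\|x-w\|_{k+1}^2$ by at least $\rho_{k+1}n'$. Thus the current point $x$ satisfies

$$|x-w|^2\le|c'-w|^2+J-\rho_{k+1}(n-J). \tag{2.13}$$

Since $|c-w|^2<\rho_kn$, it follows that

$$\psi(w)+|x-w|^2\le3J-n/K. \tag{2.14}$$

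On the other hand, $\psi(w)\ge\psi(c)-8\sqrt J\,|w-c|\ge-16J-12\sqrt{Jn}$. As $n\ge J$, we get $n/K\le31\sqrt{Jn}$, that is,

$$n\le961K^2J. \tag{2.15}$$

Inequalities (2.13) and (2.14) also give

$$|x-c|\le5\sqrt J+2\sqrt{2T_k}\le R_k,\qquad\psi(x)\le3J-|x-w|^2+8\sqrt J\,|x-w|\le19J .$$

Together with (2.11), this proves (2.5) at level $k$.

*Step 4. The new scores.* Take $\xi$ as in (2.4). Since $\psi(\bar x^k)\le16J$, we have $\psi(\xi)\le19J$. Moreover, $y_t-\Psi_k(\xi)=(x_t-y_t)+\theta_k(x_t-\xi)$. By (2.11) and (2.12),

$$\sum_mn^k_m\pi^k_m=\frac{2M}J\Big(\sum g_t+\theta_k\sum\langle v_t,x_t-\xi\rangle\Big)\le2M(2+25)=54M .$$

Now fix $m$, and write $f=f^k_m$ and $E'=\operatorname{av}^k_me_t^2$. Since $ky_t-Y_k=100K(x_t-y_t)$,

$$(100K+k+1)\pi^k_m=200K\operatorname{av}^k_mg_t+2f(\Phi_k(\bar x^k))+(100K-k-1)f(x). \tag{2.16}$$

Here $\operatorname{av}^k_mg_t\ge-1-E'/4$ by Lemma 2.3(i), and $f(x)\ge E'$ by (2.3). Lemmas 1.2 and 2.2 give

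$$f(\Phi_k(\bar x^k))\ge E'-\sqrt{2E'}\big(\sqrt{2E'}+5M\big)\ge-2E'-13M^2 .$$

The right side of (2.16) is thus at least $-200K-26M^2+(49K-4)E'\ge-201K$. Hence $\pi^k_m\ge-3$, and (2.6) holds at level $k$.

The next subcall is therefore admissible. By the induction hypothesis, it makes at most $T_{k+1}\le J$ tests. In view of (2.15), the bound $n\le T_k$ assumed in Step 2 persists. This bound holds initially, so it holds throughout the call. Every subcall makes a test or stops the algorithm, so the loop is finite. □

We can now prove the main theorem.

**Theorem 2.1.** *Assume (a) and (b), and let $K=10^4M^2$. For every $\varepsilon>0$, a deterministic method finds an $\varepsilon$-solution of (1.1) with at most*

$$2\cdot10^6\,\frac{L_1L_2D^2}{\varepsilon^2}+\frac{L_1}{L_2}K^{11K}$$

*evaluations. The method does not use the value of $D$.*

*Proof.* Let $w\in\Lambda$. A call at level $0$ that returns after $n$ tests, followed by its projection, decreases $\|x-w\|^2$ by at least $n$. The returning calls therefore make at most $D^2$ tests in total. By Lemma 2.4, Algorithm 2.1 stops in an admissible call after at most $D^2+T_0$ tests. By Lemma 2.3(ii) and (2.2), every test at its output $a$ has $\|v\|\le108$ and $\|a-z\|\le108$.

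Put $s=\varepsilon/(216L_2)$, and run the algorithm from $u/s$ for the mappings $x\mapsto G_m(sx)/s$. This scaling preserves monotonicity and (2.1). In the original units, at most $D^2/s^2+T_0$ tests produce a point $a$ at which a test $(z_m,v_m)$ of any $m$ satisfies

$$\|a-z_m\|\le\frac\varepsilon{2L_2},\qquad\frac{\|v_m\|}\gamma\le\varepsilon .$$

Perform this test for $m=1$, and output $z_1$. Since $\|z_1-z_m\|\le\varepsilon/L_2\le\varepsilon/L_m$ for $m\ge2$, the point $z_1$ is an $\varepsilon$-solution. The count follows from Lemma 2.1, because $30\cdot216^2<2\cdot10^6$ and $30(T_0+1)\le K^{11K}$. □

**Remark 2.2.** Let $V_1,\dots,V_M$ be nonexpansive mappings on $H$ with a common fixed point within distance $D$ of $u$. Taking $A_m=0$ and $B_m=I-V_m$, we reach $\max_m\|x-V_mx\|\le\varepsilon$ with $O(D^2/\varepsilon^2)+K^{11K}$ evaluations. The implied constant is absolute.

## 3. Worst-case examples

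In this section, $H$ is infinite-dimensional, $u=0$ and all $A_m=0$. Resolvents then give no information. The mappings $B_m$ are written in finitely many orthonormal coordinates and extended by zero on the orthogonal complement.

We choose the coordinate vectors while a given deterministic method runs. To *expose* a coordinate means to assign to it a unit vector orthogonal to all vectors assigned earlier and to all points submitted so far. The vectors left over at the end are also chosen orthogonal to the output. Thus every query, and the output, vanishes in the coordinates not exposed before it.

We use the elementary inequality

$$\sum_{i=1}^nh_i(h_i-h_{i-1})\ge\tfrac12(h_n^2-h_0^2). \tag{3.1}$$

The first example shows that the leading term of Theorem 2.1 is optimal.

**Theorem 3.1.** *If $H$ is infinite-dimensional and $M\ge2$, then*

$$\mathcal N(\varepsilon)\ge\frac{L_1L_2D^2}{100\varepsilon^2}-1 .$$

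*This holds even for affine mappings, and even if only evaluations of $B_1$ are counted.*

*Proof.* Let $n$ be an integer with $1\le n<L_1L_2D^2/(100\varepsilon^2)$. Put $\sigma=D/\sqrt n$ and $\beta=L_2/L_1$. In coordinates $(x_1,\dots,x_n,q)$, with the constant $x_0=\sigma$, define

$$B_1x=\frac{L_1}4\Big((x_i-x_{i-1})_{i=1}^n,\ \beta q+\sqrt\beta\,(x_n-\sigma)\Big),\qquad B_2x=(0,L_2q),$$

and $B_m=0$ for $m\ge3$. These mappings have the required Lipschitz constants. They are monotone by (3.1), since $\frac12h^2+\sqrt\beta\,hq+\beta q^2\ge0$. The point $(\sigma,\dots,\sigma,0)$ is a common zero of norm $D$.

Expose $q$ at the start, and expose $x_j$ at the $j$th evaluation of $B_1$. This suffices to answer each query. After fewer than $n$ such evaluations, the output has $x_n=0$. If it were an $\varepsilon$-solution, we would have $L_2|q|\le2\varepsilon$, and hence

$$\|B_1x\|\ge\tfrac14\sqrt{L_1L_2}\,\sigma-\tfrac12\varepsilon>2\varepsilon .$$

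This is a contradiction. □

Theorems 2.1 and 3.1 prove (1.2). They also show that a deterministic method which gives each pair only an $O(1/M)$ share of its evaluations loses a factor of order at least $M$ as $\varepsilon\to0$. This applies to the algorithm of [11] whenever its line searches have bounded length.

The second example concerns the additive term.

**Theorem 3.2.** *Let $H$ be infinite-dimensional, let $C_0\ge1$, and suppose that*

$$\ell:=\Big\lfloor\frac{M^{1/4}}{600\sqrt{C_0}}\Big\rfloor\ge1 .$$

*If $\mathcal N(\varepsilon)\le C_0L^2D^2/\varepsilon^2+Q$ for $L_1=\dots=L_M=L$ and all $L,D,\varepsilon>0$, then $Q\ge2^\ell$.*

*Proof.* Put $n=2^\ell$ and $\Gamma=\sqrt M$, so that $\Gamma\ge2\ell^2$. Let $\lambda(p)$ be the largest power of $2$ dividing $p$. Define continuous piecewise linear functions $s,\mu$ of $(a,\tau)\in\mathbb R^2$ by the following table.

| Cone | Condition | $s$ | $\mu$ |
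|---|---|---|---|
| I | $\tau\le\min\{\ell a,\ell(a-\tau)\}$ | $a-\tau/\ell$ | $\tau$ |
| II | $0\le\ell(a-\tau)\le\tau$ | $\ell(a-\tau)$ | $\ell(a-\tau)$ |
| III | $0\le a\le\tau$ | $0$ | $0$ |
| IV | $\ell a\le\min\{0,\tau\}$ | $0$ | $\ell a$ |

*Step 1. The mappings.* Take coordinates $X_p,q_p,r_p$ for $1\le p\le n$. Let $X_0=\Gamma$ be a constant, and omit all components at $X_0$. Each $p$ has a *link owner* and a *shortcut owner* in $\{1,\dots,M\}$. The mapping $B_m$ is the sum over $p$ of the following two terms.

*Link $p$.* Put $\delta=X_{p-1}-X_p$ if $m$ is the link owner, and $\delta=0$ otherwise. The components at $X_{p-1}$, $X_p$ and $r_p$ are $\delta$, $-\delta$ and $r_p-\delta$, respectively.

*Shortcut $p$.* Write $\lambda=\lambda(p)$ and $a=X_{p-\lambda}/\Gamma$. The pair $(p,m)$ has its own chain of coordinates $\xi_1,\dots,\xi_\lambda$. For the shortcut owner, $\xi_\lambda$ is the coordinate $X_p$ itself, and we put $\tau=X_p/\Gamma$ and $\chi=0$. For every other $m$, we put $\tau=0$ and $\chi=1$. With $\xi_0=\Gamma\tau+s(a,\tau)$, the components are

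$$\xi_i-\xi_{i-1}\ \text{ at }\xi_i,\qquad q_p-\sqrt{\Gamma/\ell}\,\mu_+\ \text{ at }q_p,\qquad\frac{s+(\Gamma-1)\mu-\chi\xi_\lambda}\Gamma\ \text{ at }X_{p-\lambda}.$$

Set the owners' chains equal to $\Gamma$, the other chains equal to $1$, and all $q_p,r_p$ equal to $0$. This gives a common zero. Its squared norm is at most $2M\sum_p\lambda(p)=Mn(\ell+2)$, so we may take $D^2=3Mn\ell$.

*Step 2. Monotonicity.* The links are clearly monotone. For a shortcut, subdividing segments reduces the claim to two points in the same cone. Let $\Delta$ denote the difference between their values.

For the owner, (3.1) bounds the monotonicity pairing from below by

$$\Big[-\Gamma\,\Delta\tau\,\Delta s-\tfrac12(\Delta s)^2+\Delta a\big(\Delta s+(\Gamma-1)\Delta\mu\big)\Big]-\frac\Gamma{4\ell}(\Delta\mu)^2 .$$

On cones I to IV, the bracket equals, respectively,

$$\tfrac12(\Delta s)^2-(1-\tfrac1\ell)\Delta s\,\Delta\mu+\tfrac{\Gamma-1}\ell(\Delta\mu)^2,\qquad(\tfrac\Gamma\ell-\tfrac12)(\Delta\mu)^2,\qquad0,\qquad\tfrac{\Gamma-1}\ell(\Delta\mu)^2 .$$

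In each case, it is at least $(\frac{\Gamma-1}\ell-\frac12)(\Delta\mu)^2\ge\frac\Gamma{4\ell}(\Delta\mu)^2$.

For the other indices, $s=a_+$ and $\mu=\ell\min\{a,0\}$, so $\mu_+=0$. For either sign of $a$, the pairing is at least $\frac12(\Delta\xi_\lambda-\Delta a)^2$.

*Step 3. The Lipschitz constant.* Without the terms containing $s$, $\mu$ or $\chi$, the mapping $B_m$ is affine with Lipschitz constant at most $9$. Indeed, the chains contribute at most $2$, the links at most $4+2$, and the identity on the coordinates $q_p,r_p$ contributes $1$.

Each $X_j$ with $j\ge1$ enters at most $\ell+1$ of the pairs $(a,\tau)$ in $B_m$. Hence the vectors of all values $s$ and of all values $\mu$ are Lipschitz with constant $\omega=2\ell^{3/2}/\Gamma$. The remaining terms contribute at most

$$\omega+\sqrt{\Gamma/\ell}\,\omega+\sqrt\ell\,(\omega+1/\Gamma)<4 .$$

Thus we may take $L=13$.

*Step 4. Approximate solutions have $X_n>0$.* Let $\varepsilon=\frac1{16}\sqrt{\Gamma/\ell}$. At an $\varepsilon$-solution, compare the components at $q_p$ and $r_p$ for an owner and a non-owner. With $t_p=X_p/\Gamma$, this gives

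$$\mu(t_{p-\lambda(p)},t_p)\le\tfrac14,\qquad|t_p-t_{p-1}|\le\tfrac14 .$$

Let $b(p)\le\ell$ be the number of ones in the binary expansion of $p$. We claim that $t_p\ge1-b(p)/(4\ell)$. This holds for $p=0$. If it holds below $p$, then $a=t_{p-\lambda(p)}\ge\frac34$ and $\tau=t_p\ge\frac12$. So $(a,\tau)$ lies in cone II or III, and $a-\tau\le1/(4\ell)$. Since $b(p)=b(p-\lambda(p))+1$, the claim follows. In particular, $X_n>0$.

*Step 5. Exposing $X_n$ takes $Mn$ evaluations.* Expose all $q_p,r_p$ at the start. We maintain a frontier $f$, initially $0$. For $p\le f$, both owners are fixed and all chains of $p$ are exposed. For $p>f$, the coordinate $X_p$ is unexposed.

Consider a query to $B_m$. Links with $p>f+1$ and shortcuts with $p-\lambda(p)>f$ contribute only $r_p$ and $q_p$, whoever owns them. The other undecided terms are handled as follows.

- *Link $f+1$.* Declare $m$ a non-owner, unless all other indices have already been so declared. In that case, make $m$ the owner and call $f+1$ *reached*.
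- *A shortcut with $p-\lambda(p)\le f<p$ whose chain $(p,m)$ is not fully exposed.* Here $\tau=\xi_\lambda=0$, so the component values do not depend on ownership. Exposing the next coordinate of the chain suffices to answer. If this coordinate is $\xi_\lambda$, declare $m$ a non-owner, unless all other indices have already been so declared. In that case, make $m$ the owner and call $p$ reached.

If some position is reached, move $f$ to the largest one. Fix the remaining owners up to $f$ among the undeclared indices, and expose the remaining coordinates up to $f$. All earlier answers stay valid.

Reaching $p$ through its link takes at least $M$ queries after the frontier arrives at $p-1$. Reaching it through its shortcut takes at least $M\lambda(p)$ queries after the frontier first becomes at least $p-\lambda(p)$. By induction, at least $Mf$ queries have been made when the frontier is $f$. With fewer than $Mn$ queries, the output therefore has $X_n=0$. By Step 4, $\mathcal N(\varepsilon)\ge Mn$.

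Finally, by the choice of $\ell$,

$$C_0\frac{L^2D^2}{\varepsilon^2}=169\cdot768\,\frac{C_0\ell^2}{\sqrt M}\,Mn\le\frac{Mn}2 .$$

Hence $Q\ge Mn/2\ge2^\ell$. □
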